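\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\xs}{x^{\star}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Lip}{Lip}

\title{Stochastic Approximation with Decision-Dependent Distributions:\\ A Short Proof of Normality and Optimality}
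\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutler, D\'iaz, and Drusvyatskiy proved that the averaged stochastic forward-backward method is asymptotically normal and locally minimax optimal when the data distribution depends on the current decision. We give a short proof of both statements, under weaker hypotheses. The main observation is that the hard instances in the lower bound, and their mean fields, are exactly affine in the perturbation parameter. This removes all smoothness analysis of the perturbed problems and leads to a single formula for the risk, from which the lower bound and its attainment follow directly. We do not invoke the theorems of Polyak--Juditsky and H\'ajek--Le Cam, Le Cam's third lemma, or the implicit function theorem.
\end{abstract}

\section{Introduction}

A population often responds to the rule that is used to make decisions about it. Performative prediction \citep{perdomo} and its multiplayer version \citep{narang} model this response by letting the law $\D_x$ of the data $z$ depend on the decision $x$. Given a closed convex set $\X$ and a map $G(x,z)$, such as the gradient of a loss, the learner seeks an \emph{equilibrium point}, that is, a solution $\xs$ of
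\[
0\in R(\xs)+N_{\X}(\xs),\qquad\text{where}\quad R(x)=\mathop{\E}_{z\sim\D_x}G(x,z).
\]
The \emph{stochastic forward-backward} method for this problem is the iteration
\begin{equation}\label{eq:sfb}
z_t\sim\D_{x_t},\qquad x_{t+1}=\proj_{\X}\big(x_t-\eta_tG(x_t,z_t)\big).\tag{SFB}
\end{equation}
\citet{cdd} found the limiting law of the averages $\bar x_t=\frac1t\sum_{i=1}^tx_i$ and showed that no estimator does better. This paper simplifies their argument.

\begin{center}
\fbox{Optimality of averaged SFB follows from a telescoping sum and an affine perturbation.}
\end{center}

\subsection{Summary of Main Results}

The result has two halves, which are Theorems 4.2 and 5.6 of \citet{cdd}. We prove both. Let $W=\nabla R(\xs)$, let $\Sigma$ be the covariance of $G(\xs,z)$ for $z\sim\D_{\xs}$, and let $Z\sim\N(0,W^{-1}\Sigma W^{-\top})$.

\begin{theorem}[Asymptotic normality, informal; see Theorem~\ref{thm:normal}]
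Suppose that the problem is strongly monotone, the distribution shift is mild, and $\xs$ is interior to $\X$. If $\eta_t\propto t^{-\nu}$ with $\nu\in(\frac12,1)$, then $x_t\to\xs$ almost surely and $\sqrt t(\bar x_t-\xs)\leadsto Z$.
\end{theorem}

The original proof unrolls the recursion into matrix products and controls them by Lemma~1 of \citet{pj}. We sum by parts instead, which is a known device. One short lemma then verifies both hypotheses of the martingale central limit theorem. It shows that the Lindeberg condition assumed in the original statement is redundant, and it is used again in the second half.

\begin{theorem}[Asymptotic optimality, informal; see Theorem~\ref{thm:opt}]
For every nonnegative, symmetric, quasiconvex, lower semicontinuous loss $\cL$, every estimator has local asymptotic minimax risk at least $\E\cL(Z)$. Averaged SFB attains this value if $\cL$ is bounded and continuous.
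\end{theorem}

Most of the simplification occurs in this half, and it has two sources.

First, the hard instances $\D^u$ are defined by a nonlinear tilt with a normalizing constant. \citet[Appendix~C]{cdd} expand this constant, prove that the tilted expectations have jointly Lipschitz Jacobians, deduce that the perturbed problems are well posed, and apply the implicit function theorem. For small $u$, however, the constant equals one, and the perturbed mean field is exactly
\[
R(x)+\Sigma(x)u,
\]
where $\Sigma(x)$ is the noise covariance at $x$. Strong monotonicity then locates the perturbed equilibrium in a few lines, and nothing needs to be differentiated.

Second, the original proof concludes by citing the H\'ajek--Le Cam minimax theorem and Le Cam's third lemma. We replace both by one formula for the risk under a bounded Lipschitz loss (Lemma~\ref{lem:risk}). Substituting averaged SFB into it gives tightness, and integrating it against a prior gives the lower bound.

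Beyond basic probability and the contraction principle, we use only the martingale central limit theorem and Anderson's inequality, both stated in Appendix~\ref{app:tools}. The original proof also relies on these two, the second through the H\'ajek--Le Cam theorem.

\subsection{Related Work}

\paragraph{Learning with decision-dependent distributions.}
The two theorems and the hard instances are due to \citet{cdd}, who build on \citet{duchi}. They note that the nonlinearity in the tilt is inactive for small $u$, but do not use this fact to analyze the perturbed problems. The estimates in Section~\ref{sec:background} are standard \citep{perdomo,narang,cdd}. Later work treats nonsmooth static problems \citep{ddj} and repeated retraining \citep{zhang}.

\paragraph{Stochastic approximation.}
The central limit theorem for averaged iterates goes back to \citet{ruppert} and \citet{pj}. Summation by parts has been applied to averaged iterates by \citet{pelletier}, \citet{bm}, and \citet{godichon}, among others, and we claim no novelty for that step. Our proof of almost sure convergence is a simple case of the argument of \citet{rs}.

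\paragraph{Local minimax lower bounds in estimation.}
Linear tilts by bounded scores are standard in semiparametric theory \citep[Section~25.3]{vdv}. The use of a diffuse prior with Anderson's inequality is also classical \citep{hajek,lcy}. The delicate point is to use only \emph{finite} sets of perturbations while allowing arbitrary estimators. The proof of \citet[Theorem~8.11]{vdv} assumes that the rescaled estimators are tight, as \citet{wei} emphasize, and the short proof of \citet{pollard} assumes a minimax equality in the limit experiment. We avoid both assumptions by making the loss Lipschitz and rounding the prior. The regularization is the level sum studied by \citet{sv}. A similar passage from finite to continuous priors, for a truncated squared loss, appears in a recent preprint on list estimation \citep{list}.

\subsection{Outline}
Sections~\ref{sec:notation} and~\ref{sec:background} set up the problem. Section~\ref{sec:normal} proves normality and Section~\ref{sec:opt} proves optimality. Appendix~\ref{app:compare} checks that our setting contains the original one.

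\section{Notation and Definitions}\label{sec:notation}

Vectors carry the Euclidean norm and matrices the Frobenius norm. We fix a nonempty closed convex set $\X\subset\R^d$, with projection $\proj_\X$ and normal cone $N_\X$. A map $F\colon\X\to\R^d$ is \emph{$\alpha$-strongly monotone} if $\alpha>0$ and $\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2$ on $\X$. A function on $\R^d$ is \emph{symmetric} if it is even, and \emph{quasiconvex} if its sublevel sets are convex.

\paragraph{Probability measures.}
The data lie in a nonempty Polish metric space $\Z$. The set of Borel probability measures on $\Z$ with finite first moment is $P_1(\Z)$. The distance $W_1(P,Q)$ is the supremum of $\int\phi\,dP-\int\phi\,dQ$ over $1$-Lipschitz functions $\phi\colon\Z\to\R$.

\paragraph{Notions of convergence.}
The arrow $\leadsto$ denotes convergence in distribution, and $o_\PP(1)$ denotes a sequence tending to zero in probability. We write $\eta_t\propto t^{-\nu}$ if $\eta_t=ct^{-\nu}$ for some $c>0$ and all large $t$. Step sizes are deterministic and positive.

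\section{Background on Learning with Decision-Dependent Distributions}\label{sec:background}

Fix a map $\D\colon\X\to P_1(\Z)$ and a measurable map $G\colon\X\times\Z\to\R^d$. Write $\E_x$ for expectation over $z\sim\D_x$, and set
\[
G_x(y)=\E_xG(y,z),\qquad R(x)=G_x(x),\qquad \xi_x(z)=G(x,z)-R(x).
\]
The following two assumptions are those of \citet{cdd}. They hold throughout.

\begin{assumption}[Lipschitz distribution map]\label{a:dist}
For some $\gamma>0$, we have $W_1(\D_x,\D_y)\le\gamma\|x-y\|$ for all $x,y\in\X$.
\end{assumption}

\begin{assumption}[Loss regularity]\label{a:loss}
There are constants $\alpha>0$ and $\beta,\bar L\ge0$ and a measurable function $L\ge0$ on $\Z$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{(Lipschitz continuity)} Each $G(x,\cdot)$ is $\beta$-Lipschitz, each $G(\cdot,z)$ is $L(z)$-Lipschitz, and $\E_xL^2\le\bar L^2$ for all $x\in\X$.
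\item \textbf{(Monotonicity)} Each $G_x(\cdot)$ is $\alpha$-strongly monotone.
\item \textbf{(Compatibility)} $\gamma\beta<\alpha$.
\end{enumerate}
\end{assumption}

Pairing with unit vectors, we see from Assumption~\ref{a:dist} that every Lipschitz map $\phi\colon\Z\to\R^n$ satisfies
\begin{equation}\label{eq:shift}
\|\E_x\phi-\E_y\phi\|\le\gamma\Lip(\phi)\|x-y\|.
\end{equation}
Set $\mu=\alpha-\gamma\beta$ and $\kappa=2\bar L+\gamma\beta$.

\begin{lemma}[Mean field and noise]\label{lem:basic}
The map $R$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, and
\begin{equation}\label{eq:noiselip}
\big(\E_x\|\xi_x-\xi_y\|^2\big)^{1/2}\le\kappa\|x-y\|\qquad\text{for all }x,y\in\X.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:shift}, the vector $R(x)-R(y)$ differs from $G_x(x)-G_x(y)$ by at most $\gamma\beta\|x-y\|$. Since $G_x$ is $\alpha$-strongly monotone and $\bar L$-Lipschitz, $R$ is $\mu$-strongly monotone and $(\bar L+\gamma\beta)$-Lipschitz. The triangle inequality in $L^2(\D_x)$ now gives \eqref{eq:noiselip}.
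\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
If $F\colon\X\to\R^d$ is Lipschitz and strongly monotone, then the inclusion $0\in F(x)+N_\X(x)$ has exactly one solution.
\end{lemma}
\begin{proof}
For any $\tau>0$, the solutions are the fixed points of $x\mapsto\proj_\X(x-\tau F(x))$. If $F$ is $a$-strongly monotone and $b$-Lipschitz, the squared Lipschitz constant of this map is at most $1-2\tau a+\tau^2b^2$. It is therefore a contraction for small $\tau$.
\end{proof}

Taking $F=R$ defines the equilibrium point $\xs$.

A \emph{query sequence} consists of a point $x_0\in\X$ and measurable maps $x_t=x_t(z_0,\dots,z_{t-1})\in\X$; the iterates \eqref{eq:sfb} are an example. Its law $\PP$ is the measure on $\Z^{\mathbb N}$ under which $z_t$ has conditional distribution $\D_{x_t}$ given $\F_t=\sigma(z_0,\dots,z_{t-1})$.\footnote{By \eqref{eq:shift} and a monotone class argument, $\D$ is a Markov kernel. The measure $\PP$ is the usual Ionescu-Tulcea product.} Along a query sequence we write
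\[
\xi_t=\xi_{x_t}(z_t),\qquad S_t=\frac1{\sqrt t}\sum_{i=0}^{t-1}\xi_i.
\]
Note that $\E[\xi_t\mid\F_t]=0$.

\section{Convergence and Asymptotic Normality}\label{sec:normal}

Let $(x_t)$ be generated by \eqref{eq:sfb}, and put $\Delta_t=x_t-\xs$ and $g=G(\xs,\cdot)$.

\begin{assumption}[Variance bound]\label{a:var}
For some $K\ge0$ and all $t$, we have $\E_{x_t}\|\xi_{x_t}\|^2\le K(1+\|\Delta_t\|^2)$ almost surely.
\end{assumption}

\begin{assumption}\label{a:local}
The problem has the following local properties.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{(Interiority)} The point $\xs$ is interior to $\X$.
\item \textbf{(Linearization)} For some matrix $W$, we have $R(x)=W(x-\xs)+O(\|x-\xs\|^2)$ as $x\to\xs$.
\item \textbf{(Asymptotic uniform integrability)} We have $\E_{\xs}\|g\|^2<\infty$ and, almost surely,
\[
\lim_{N\to\infty}\limsup_{t\to\infty}\E_{x_t}\big[\|g\|^2\one_{\{\|g\|\ge N\}}\big]=0.
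\]
\end{enumerate}
\end{assumption}

Assumption~\ref{a:var} and items (i) and (iii) are as in \citet{cdd}. Item (ii), with $W=\nabla R(\xs)$, follows from their requirement that $\nabla R$ be Lipschitz near $\xs$. We omit their Lindeberg condition. By (i), we have $R(\xs)=0$ and $\xi_{\xs}=g$. Set $\Sigma=\E_{\xs}[gg^\top]$, which may be singular.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Let Assumptions~\ref{a:dist}--\ref{a:local} hold, and let $\eta_t\propto t^{-\nu}$ with $\nu\in(\frac12,1)$. Then $W$ is invertible, both $x_t$ and $\bar x_t$ converge to $\xs$ almost surely, and
\[
\sqrt t(\bar x_t-\xs)=-W^{-1}S_t+o_\PP(1)\leadsto\N\big(0,W^{-1}\Sigma W^{-\top}\big).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:normal}}

Items (i) and (ii) have two immediate consequences. Strong monotonicity gives $\langle Wv,v\rangle\ge\mu\|v\|^2$, so $W$ is invertible. Also, since $R$ is Lipschitz, (ii) extends to a global bound
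\begin{equation}\label{eq:quad}
\|R(x)-W(x-\xs)\|\le C_0\|x-\xs\|^2\qquad\text{for all }x\in\X.
\end{equation}

\begin{lemma}[Convergence]\label{lem:conv}
In the setting of Theorem~\ref{thm:normal}, we have $\E\|\Delta_t\|^2=O(t^{-\nu})$, and $\Delta_t\to0$ almost surely.
\end{lemma}
\begin{proof}
The projection is nonexpansive and fixes $\xs$, so
\begin{align*}
\E\big[\|\Delta_{t+1}\|^2\mid\F_t\big]&\le\|\Delta_t-\eta_tR(x_t)\|^2+K\eta_t^2(1+\|\Delta_t\|^2)\\
&\le\big(1-2\mu\eta_t+(\kappa^2+K)\eta_t^2\big)\|\Delta_t\|^2+K\eta_t^2.
\end{align*}
In particular, every $\Delta_t$ and every $\xi_t$ is square-integrable. Choose $t_0$ so that, for $t\ge t_0$, the coefficient of $\|\Delta_t\|^2$ lies in $[0,1-\mu\eta_t]$ and $\eta_{t+1}\ge(1-\mu\eta_t/2)\eta_t$. This is possible because $\eta_{t+1}/\eta_t=1-O(1/t)$ and $\nu<1$. If $C\ge2K/\mu$ and $\E\|\Delta_t\|^2\le C\eta_t$ for some $t\ge t_0$, then
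\[
\E\|\Delta_{t+1}\|^2\le C\eta_t(1-\mu\eta_t/2)\le C\eta_{t+1}.
\]
Taking $C$ large, we obtain the rate by induction. Finally, $\|\Delta_t\|^2+K\sum_{i\ge t}\eta_i^2$ is a nonnegative supermartingale for $t\ge t_0$. Its mean tends to zero, so it converges to zero almost surely.
\end{proof}

We state the next lemma for any query sequence, because Section~\ref{sec:opt} uses it too.

\begin{lemma}[Normality of the noise]\label{lem:noise}
Consider a query sequence with $x_t\to\xs$ almost surely and with each $\xi_t$ square-integrable. If items (i) and (iii) of Assumption~\ref{a:local} hold along it, then $S_t\leadsto\N(0,\Sigma)$.
\end{lemma}
\begin{proof}
Fix a sample path on which $x_t\to\xs$ and (iii) holds. We claim that every $1$-Lipschitz function $f\colon\R^d\to\R$ with $f(0)=0$ satisfies
\begin{equation}\label{eq:moments}
\E_{x_t}f(\xi_{x_t})^2\to\E_{\xs}f(g)^2.
\end{equation}
The function $\min\{f(g)^2,N^2\}$ is Lipschitz on $\Z$, and it differs from $f(g)^2$ by at most $\|g\|^2\one_{\{\|g\|\ge N\}}$. Hence \eqref{eq:shift} and (iii) give $\E_{x_t}f(g)^2\to\E_{\xs}f(g)^2$. By \eqref{eq:noiselip}, the $L^2(\D_{x_t})$ norms of $f(\xi_{x_t})$ and $f(g)$ differ by at most $\kappa\|x_t-\xs\|$. This proves \eqref{eq:moments}.

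Taking $f$ linear shows that $\E[\xi_t\xi_t^\top\mid\F_t]\to\Sigma$ almost surely. Next take $f(w)=(\|w\|-N)_+$. Since $\|w\|^2\le4f(w)^2$ when $\|w\|\ge2N$, for every $\varepsilon>0$ we have almost surely
\[
\limsup_{t\to\infty}\frac1t\sum_{i<t}\E\big[\|\xi_i\|^2\one_{\{\|\xi_i\|\ge\varepsilon\sqrt t\}}\mid\F_i\big]\le4\,\E_{\xs}(\|g\|-N)_+^2.
\]
The right side vanishes as $N\to\infty$, so Theorem~\ref{thm:mclt} applies.
\end{proof}

We now prove the theorem. Lemma~\ref{lem:conv} gives $x_t\to\xs$, and hence $\bar x_t\to\xs$, almost surely. A point whose projection is interior to $\X$ equals its projection. Thus, almost surely, $\Delta_{i+1}=\Delta_i-\eta_i(R(x_i)+\xi_i)$ for all but finitely many $i$. In terms of $y_i=\Delta_i/\eta_{i-1}$, this equation reads
\[
W\Delta_i+\xi_i=y_i-y_{i+1}+r_i,\qquad\text{where}\quad r_i=(\eta_i^{-1}-\eta_{i-1}^{-1})\Delta_i+W\Delta_i-R(x_i).
\]
Summing over $1\le i<t$ yields
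\[
tW(\bar x_t-\xs)+\sqrt t\,S_t=B_t+W\Delta_t-y_t+\sum_{i=1}^{t-1}r_i,
\]
where $B_t$ collects $\xi_0+y_1$ and the corrections from the exceptional indices. Almost surely, $B_t$ is eventually constant. By Lemma~\ref{lem:conv} and \eqref{eq:quad},
\[
\E\|W\Delta_t-y_t\|=O(t^{\nu/2})=o(\sqrt t),\qquad\E\|r_i\|=O(i^{\nu/2-1}+i^{-\nu})=o(i^{-1/2}).
\]
Dividing by $\sqrt t$, we obtain $\sqrt t\,W(\bar x_t-\xs)+S_t=o_\PP(1)$. Lemma~\ref{lem:noise} finishes the proof.\qed

\section{Asymptotic Optimality}\label{sec:opt}

In this section, Assumptions~\ref{a:var} and~\ref{a:local} are replaced by the following one.

\begin{assumption}\label{a:opt}
The space $\Z$ is bounded, and items (i) and (ii) of Assumption~\ref{a:local} hold.
\end{assumption}

The hypotheses of \citet[Theorem~5.6]{cdd} imply Assumption~\ref{a:opt}, with the same matrix $W$; see Proposition~\ref{prop:compare}. Since $\xi_x(z)$ is an average of differences $G(x,z)-G(x,z')$, the noise is now bounded:
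\begin{equation}\label{eq:bounded}
\|\xi_x(z)\|\le M:=\beta\diam\Z.
\end{equation}
In particular, Assumptions~\ref{a:var} and~\ref{a:local}(iii) hold along every query sequence.

\begin{definition}[Dynamic estimation procedure]
A \emph{dynamic estimation procedure} is a query sequence $(x_t)$ that converges to $\xs$ almost surely under its law $\PP$.
\end{definition}

\citet{cdd} also let each query depend on the earlier queries. Unwinding that recursion gives the present definition.

\subsection{Tilted Distributions}

The hard instances of \citet{cdd} are given by
\[
\frac{d\D_x^u}{d\D_x}=\frac{1+h(u^\top\xi_x)}{1+\E_xh(u^\top\xi_x)},
\]
where $h\colon\R\to[-1,1]$ is a smooth nondecreasing function equal to the identity near zero. Only small $u\in\R^d$ enter the theorem. For such $u$, the bound \eqref{eq:bounded} and the identity $\E_x\xi_x=0$ reduce the definition, for all $x$ at once, to
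\begin{equation}\label{eq:tilt}
d\D_x^u=(1+u^\top\xi_x)\,d\D_x.
\end{equation}

\begin{lemma}[Equilibrium perturbation]\label{lem:perturb}
Let Assumption~\ref{a:opt} hold. For all small $u$, the problem with distribution map $\D^u$ has a unique equilibrium point $\xs_u$, and
\[
\xs_u=\xs-W^{-1}\Sigma u+O(\|u\|^2).
\]
\end{lemma}
\begin{proof}
Put $\Sigma(x)=\E_x[\xi_x\xi_x^\top]$, so that $\Sigma(\xs)=\Sigma$ and $\|\Sigma(x)\|\le M^2$. By \eqref{eq:tilt}, the perturbed mean field is
\[
R^u(x)=\E_x\big[(R(x)+\xi_x)(1+\xi_x^\top u)\big]=R(x)+\Sigma(x)u.
\]
The map $w\mapsto ww^\top$ is $2M$-Lipschitz on the ball of radius $M$. Hence \eqref{eq:noiselip} and \eqref{eq:shift} give
\[
\|\Sigma(x)-\Sigma(y)\|\le\E_x\|\xi_x\xi_x^\top-\xi_y\xi_y^\top\|+\|(\E_x-\E_y)[\xi_y\xi_y^\top]\|\le2M(\kappa+\gamma\beta)\|x-y\|.
\]
So $R^u$ is Lipschitz and strongly monotone for small $u$, and Lemma~\ref{lem:exist} provides $\xs_u$.

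Let $\delta=\xs_u-\xs$. The equilibrium condition implies $\langle R^u(\xs_u),\delta\rangle\le0$, and therefore
\[
\mu\|\delta\|^2\le\langle R(\xs_u),\delta\rangle\le M^2\|u\|\|\delta\|.
\]
Thus $\delta=O(\|u\|)$, and $\xs_u$ is interior for small $u$. It follows that $0=R^u(\xs_u)=W\delta+\Sigma u+O(\|u\|^2)$.
\end{proof}

Fix a dynamic estimation procedure and measurable estimators $\widehat x_k\colon\Z^k\to\R^d$. Let $P_{k,u}$ be the law of $(z_0,\dots,z_{k-1})$ when the procedure draws its samples from $\D^u$. For a function $\ell$ on $\R^d$, a vector $u\in\R^d$, and large $k$, define
\[
\Risk_k(\ell,u)=\E_{P_{k,u/\sqrt k}}\,\ell\big(\sqrt k(\widehat x_k-\xs_{u/\sqrt k})\big).
\]

\begin{theorem}[Asymptotic optimality]\label{thm:opt}
Let Assumptions~\ref{a:dist}, \ref{a:loss}, and~\ref{a:opt} hold. Let $\cL\colon\R^d\to[0,\infty)$ be symmetric, quasiconvex, and lower semicontinuous, and let $Z\sim\N(0,W^{-1}\Sigma W^{-\top})$.
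\begin{enumerate}[label=(\roman*)]
\item \textbf{(Lower bound)} Every dynamic estimation procedure and every sequence of estimators satisfy
\begin{equation}\label{eq:minimax}
\sup_{\cI\subset\R^d,\ |\cI|<\infty}\ \liminf_{k\to\infty}\ \max_{u\in\cI}\ \Risk_k(\cL,u)\ \ge\ \E\cL(Z).
\end{equation}
\item \textbf{(Tightness of SFB)} Suppose that the procedure is \eqref{eq:sfb} with $\eta_t\propto t^{-\nu}$ and $\nu\in(\frac12,1)$, and that $\widehat x_k=\bar x_k$. If $\cL$ is bounded and continuous, then \eqref{eq:minimax} is an equality.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:opt}}

We work under the unperturbed law $\PP$. Lemma~\ref{lem:noise} gives $S_k\leadsto S\sim\N(0,\Sigma)$. Set
\[
T_k=\sqrt k(\widehat x_k-\xs),\qquad A=W^{-1}\Sigma,\qquad p_u(s)=\exp\big(u^\top s-\tfrac12u^\top\Sigma u\big).
\]
The function $p_u$ is the density of $\N(\Sigma u,\Sigma)$ with respect to $\N(0,\Sigma)$. This remains true for singular $\Sigma$, as one sees by writing $S$ as $\Sigma^{1/2}$ times a standard Gaussian vector.

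\begin{lemma}[Risk formula]\label{lem:risk}
For each $u\in\R^d$, the sequence $p_u(S_k)$ is bounded in $L^2$, and every bounded Lipschitz function $\ell$ satisfies
\begin{equation}\label{eq:risk}
\Risk_k(\ell,u)=\E\big[p_u(S_k)\,\ell(T_k+Au)\big]+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $a_i=u^\top\xi_i$ and let $k$ be large. By \eqref{eq:tilt}, the density of $P_{k,u/\sqrt k}$ with respect to $P_{k,0}$ is $\Lambda_k=\prod_{i<k}(1+a_i/\sqrt k)$. Since $\ell$ is Lipschitz, Lemma~\ref{lem:perturb} gives
\[
\Risk_k(\ell,u)=\E[\Lambda_k\,\ell(T_k+Au)]+o(1).
\]
Successive conditioning shows that $\E\Lambda_k^2\le(1+M^2\|u\|^2/k)^k\le e^{M^2\|u\|^2}$. Expanding the logarithm, we find
\[
p_u(S_k)=\Lambda_ke^{\varepsilon_k},\qquad\text{where}\quad\varepsilon_k=\frac1{2k}\sum_{i<k}(a_i^2-u^\top\Sigma u)+O(k^{-1/2}),
\]
with a deterministic constant in the error term. The $\varepsilon_k$ are uniformly bounded, so $p_u(S_k)$ is bounded in $L^2$.

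The variables $a_i^2-u^\top\Sigma(x_i)u$ are bounded martingale differences, so their average has second moment $O(1/k)$. Since $\Sigma(x_i)\to\Sigma$ almost surely, we get $\varepsilon_k=o_\PP(1)$. By bounded convergence,
\[
\E|p_u(S_k)-\Lambda_k|\le\|\Lambda_k\|_{L^2}\|e^{\varepsilon_k}-1\|_{L^2}\to0.
\]
As $\ell$ is bounded, \eqref{eq:risk} follows.
\end{proof}

\paragraph{Tightness of SFB.}
By Theorem~\ref{thm:normal}, SFB is a dynamic estimation procedure and $T_k=-W^{-1}S_k+o_\PP(1)$. The integrand in \eqref{eq:risk} is bounded in $L^2$, and hence uniformly integrable. For every bounded Lipschitz $\ell$, therefore,
\[
\Risk_k(\ell,u)\to\E\big[p_u(S)\,\ell\big({-W^{-1}}(S-\Sigma u)\big)\big]=\E\ell(-W^{-1}S)=\E\ell(Z).
\]
By the portmanteau theorem, the limit $\Risk_k(\ell,u)\to\E\ell(Z)$ extends to all bounded continuous $\ell$. Since $u$ is arbitrary, this proves (ii).

\medskip
We prove (i) in three steps. Let $\rho$ be the left side of \eqref{eq:minimax}. In the first two steps, $\ell$ is a bounded, Lipschitz, symmetric, quasiconvex function with $0\le\ell\le\cL$. For a finitely supported or Gaussian probability measure $\pi$ on $\R^d$, define
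\[
b_\pi(s)=\inf_{v\in\R^d}\int p_u(s)\,\ell(v+Au)\,d\pi(u).
\]

\paragraph{Step 1 (Finite priors).}
Suppose that $\pi$ has finite support $\cI$. A maximum dominates an average, so \eqref{eq:risk} gives
\[
\max_{u\in\cI}\Risk_k(\cL,u)\ge\E\, b_\pi(S_k)-o(1).
\]
The function $b_\pi$ is nonnegative. It is continuous because $|b_\pi(s)-b_\pi(s')|\le(\sup\ell)\max_{u\in\cI}|p_u(s)-p_u(s')|$. Since $S_k\leadsto S$, we conclude that
\begin{equation}\label{eq:bayes}
\rho\ge\E\, b_\pi(S).
\end{equation}

\paragraph{Step 2 (Gaussian priors).}
Let $\pi=\N(0,\lambda^{-1}I)$ with $\lambda>0$. Let $q_n\colon\R^d\to\R^d$ round each coordinate toward zero to a multiple of $1/n$ and then clip it to $[-n,n]$. The image $\pi_n$ of $\pi$ under $q_n$ has finite support, and
\[
|b_{\pi_n}(s)-b_\pi(s)|\le\int\Big((\sup\ell)\,|p_{q_n(u)}(s)-p_u(s)|+\Lip(\ell)\,p_u(s)\,\|A(q_n(u)-u)\|\Big)\,d\pi(u).
\]
The integrand tends to zero and is at most a constant times $(1+\|u\|)e^{\|s\|\|u\|}$. Hence $b_{\pi_n}\to b_\pi$ pointwise, and Fatou's lemma extends \eqref{eq:bayes} to $\pi$.

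Completing the square shows that $p_u(s)\,d\pi(u)$ is $c(s)$ times a Gaussian law with covariance $(\Sigma+\lambda I)^{-1}$, where $c(s)=\int p_u(s)\,d\pi(u)$. Anderson's inequality (Theorem~\ref{thm:anderson}) therefore gives
\[
b_\pi(s)\ge c(s)\,\E\ell(Z_\lambda),\qquad\text{where}\quad Z_\lambda\sim\N\big(0,A(\Sigma+\lambda I)^{-1}A^\top\big).
\]
Each $p_u(S)$ has mean one, so $\E c(S)=1$, and \eqref{eq:bayes} yields $\rho\ge\E\ell(Z_\lambda)$. Diagonalizing $\Sigma$ shows that $\Sigma(\Sigma+\lambda I)^{-1}\Sigma\to\Sigma$ as $\lambda\downarrow0$. Thus $Z_\lambda\leadsto Z$, and $\rho\ge\E\ell(Z)$.

\paragraph{Step 3 (General losses).}
For integers $m\ge1$, define
\[
e_m(y)=\inf_{w\in\R^d}\max\{\cL(w),\,m\|y-w\|\},\qquad\ell_m=\min\{e_m,m\}.
\]
The function $e_m$ is symmetric and $m$-Lipschitz, and $0\le e_m\le\cL$. It is quasiconvex because
\[
\{e_m<a\}=\{\cL<a\}+\{v:\|v\|<a/m\}
\]
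is a sum of convex sets for every $a$. So Step 2 applies to $\ell_m$ and gives $\rho\ge\E\ell_m(Z)$.

If $a<\cL(y)$, then lower semicontinuity gives $\cL>a$ on a ball of some radius $r>0$ around $y$. Consequently $\ell_m(y)\ge\min\{a,mr,m\}$. It follows that $\ell_m\to\cL$ pointwise, and Fatou's lemma gives $\rho\ge\E\cL(Z)$.\qed

\appendix

\section{Proofs Deferred from Section~\ref{sec:opt}}\label{app:compare}

In addition to Assumptions~\ref{a:dist} and~\ref{a:loss}, the hypotheses of \citet[Theorem~5.6]{cdd} include the following.
\begin{enumerate}[label=(\alph*)]
\item The set $\X$ is compact, $\Z$ is bounded, and $\xs$ is interior to $\X$.
\item For each bounded measurable $\phi\colon\Z\to\R$, the function $x\mapsto\E_x\phi$ has a Lipschitz gradient. (This is their Assumption~5(ii) for a one-point parameter space.)
\item Each $G(\cdot,z)$ has a $\Gamma(z)$-Lipschitz Jacobian, with $\sup_x\E_x\Gamma<\infty$, and each $\nabla_xG(x,\cdot)$ is Lipschitz.
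\end{enumerate}

\begin{proposition}[The original hypotheses]\label{prop:compare}
Conditions (a)--(c) imply Assumption~\ref{a:opt} with
\[
W=\E_{\xs}[\nabla_xG(\xs,z)]+\frac{d}{dy}\E_y[G(\xs,z)]\Big|_{y=\xs}.
\]
\end{proposition}
\begin{proof}
Let $J=\nabla_xG(\xs,\cdot)$ and $\delta=x-\xs$, and call the second summand $H$. By (c) and Taylor's theorem,
\[
R(x)=\E_xg+(\E_xJ)\delta+O(\|\delta\|^2).
\]
By \eqref{eq:shift}, we have $\E_xJ=\E_{\xs}J+O(\|\delta\|)$. Since $g$ is bounded and $\E_{\xs}g=0$, condition (b) gives $\E_xg=H\delta+O(\|\delta\|^2)$.
\end{proof}

\citet{cdd} also show that the hard instances stay in the problem class and converge to $\D$. Our proof does not use these facts, but they follow quickly from \eqref{eq:tilt}.

\begin{proposition}[Admissibility]
Let Assumption~\ref{a:opt} hold. For small $u$, the map $\D^u$ satisfies Assumptions~\ref{a:dist} and~\ref{a:loss} with modified constants, and $\sup_xW_1(\D^u_x,\D_x)=O(\|u\|)$.
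\end{proposition}
\begin{proof}
Let $\phi$ be $1$-Lipschitz, and shift it so that $0\le\phi\le\diam\Z$. The tilt adds $u^\top\E_x[\phi\xi_x]$ to $\E_x\phi$, which proves the last claim. The map $\phi\xi_y$ is $2M$-Lipschitz, so \eqref{eq:noiselip} and \eqref{eq:shift} give
\[
\|\E_x[\phi\xi_x]-\E_y[\phi\xi_y]\|\le(\kappa\diam\Z+2M\gamma)\|x-y\|.
\]
Thus $\gamma$ increases by $O(\|u\|)$. The tilt adds the $M\bar L\|u\|$-Lipschitz map $y\mapsto\E_x[G(y,z)\,u^\top\xi_x(z)]$ to $G_x$, so $\alpha$ decreases by $O(\|u\|)$. The strict inequality $\gamma\beta<\alpha$ therefore persists. Finally, the density in \eqref{eq:tilt} is at most $2$, so $\bar L^2$ at most doubles.
\end{proof}

\section{Supplementary Results}\label{app:tools}

\begin{theorem}[Martingale central limit theorem; {\citealp[Corollary~2.1.10]{duflo}}]\label{thm:mclt}
Let $(\F_i)$ be a filtration, and let $\xi_i$ be square-integrable, $\F_{i+1}$-measurable random vectors with $\E[\xi_i\mid\F_i]=0$. Suppose that, for a deterministic matrix $\Sigma$ and every $\varepsilon>0$,
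\[
\frac1t\sum_{i<t}\E[\xi_i\xi_i^\top\mid\F_i]\to\Sigma\qquad\text{and}\qquad\frac1t\sum_{i<t}\E\big[\|\xi_i\|^2\one_{\{\|\xi_i\|\ge\varepsilon\sqrt t\}}\mid\F_i\big]\to0
\]
in probability. Then $t^{-1/2}\sum_{i<t}\xi_i\leadsto\N(0,\Sigma)$.
\end{theorem}

\begin{theorem}[{\citealp{anderson}; \citealp[Lemma~8.5]{vdv}}]\label{thm:anderson}
Let $Y$ be a centered, possibly degenerate, Gaussian vector in $\R^d$. Let $\ell\colon\R^d\to[0,\infty)$ be bounded, continuous, symmetric, and quasiconvex. Then $\E\ell(Y+v)\ge\E\ell(Y)$ for all $v\in\R^d$.
\end{theorem}

\end{document}
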